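\documentclass[reprint,aps,prl,twocolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\cycle}{\mathcal{C}_0}
\newcommand{\defect}{\mathcal{C}_2}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\symdif}{\triangle}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof that the Ising worm algorithm is rapidly mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, direct proof of the theorem of Collevecchio, Garoni,
Hyndman and Tokarev that the worm algorithm for the zero-field Ising
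ferromagnet mixes rapidly, whatever the graph and the temperature. For a
graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, the proof
bounds the relaxation time by $2\Delta mn^2$, improving on the earlier
$4\Delta mn^4$. A separate refinement gives $8\Delta n^2$, which is of
optimal order for bounded degree.
\end{abstract}
\maketitle

A Monte Carlo simulation tells us about equilibrium only once its Markov
chain has forgotten its initial state. For the chains that perform best near
a phase transition, the time this takes is usually much easier to measure
than to bound.

The \emph{worm} algorithm of Prokofiev and Svistunov (PS)~\cite{PS01} is a
case in point. It samples the high-temperature graphs of the Ising model by
moving a pair of defects, and simulations show it to be very efficient at
criticality~\cite{DGS07}.

Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT14} proved that it mixes
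in polynomial time on every finite connected graph. They start from a
multicommodity flow lemma of~\cite{JSV04}. To build the flow, they decompose
the difference of two states canonically into a path and an ordered list of
oriented cycles. To bound its congestion, they inject the pairs of states
using a given transition into a space of graphs with up to four defects, and
compare weights. Their journal article~\cite{CGHT16} follows the same plan
with a flow theorem of Schweinsberg~\cite{Sch02}, and bounds the relaxation
time by $4\Delta mn^4$. That is the simplest earlier proof we know of.
Versions of it appear in work on random-cluster dynamics~\cite{GJ18} and on
quantum decoding~\cite{TBP26}.

In this Letter we prove the theorem by a direct computation, with no flow
theorem, no cycle decomposition and no enlarged state space. Instead of
fixing a transition and asking which pairs of states use it, we fix the
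\emph{difference} $D$ of the two states. The product of their weights is then
unchanged by flipping edges of $D$, so one way of growing $D$ from the empty
set can simply be translated to serve every pair. The sum over $D$ is taken
last, and is a sum of $n^2$ Ising correlations, each at most~$1$.

Let $P$ be a transition matrix on a finite set, reversible with respect to a
strictly positive distribution $\pi$, with $P(A,A)\ge1/2$ for all $A$. Its
mixing time $\mix(\delta)$ is the least $t$ for which every $P^t(A,\cdot)$ is
within total variation distance $\delta\in(0,1)$ of $\pi$. Its relaxation
time $\rel$, the inverse spectral gap, is the least $\tau$ such that
$\Var_\pi(f)\le\tau\,\sE(f)$ for all real functions $f$, where
\[
\sE(f)=\frac12\sum_{A,A'}\pi(A)P(A,A')\,[f(A)-f(A')]^2 .
\]
The only result we take from Markov chain theory is the textbook
estimate~\cite[Chs.~12 and~13]{LPW09}
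\begin{equation}
\mix(\delta)\le\left\lceil\rel\log\frac1{\delta\,\pi_{\min}}\right\rceil,
\qquad \pi_{\min}=\min_A\pi(A).
\label{textbook}
\end{equation}

Let $G=(V,E)$ be a finite connected graph with $n\ge2$ vertices, $m$ edges,
degrees $d(v)$ and maximum degree $\Delta$. For $A\subseteq E$, write
$\partial A$ for the set of vertices of odd degree in $(V,A)$. Symmetric
differences satisfy $\partial(A\symdif B)=\partial A\symdif\partial B$. Put
\[
\sC_W=\{A\subseteq E:\partial A=W\},\qquad
\sC_{uv}=\sC_{\{u\}\symdif\{v\}}.
\]
Thus each $\sC_{uu}$ equals the set $\cycle$ of even subgraphs. Let $\defect$
be the union of the $\sC_{uv}$ with $u\ne v$.

At inverse temperature $\beta$, set $x=\tanh\beta\in(0,1)$ and let $\lambda$
be the measure with $\lambda(A)=x^{|A|}$. For spins $\sigma\in\{\pm1\}^V$,
write $\sigma_W=\prod_{v\in W}\sigma_v$. The Ising weight of $\sigma$ is
proportional to $\prod_{uv\in E}(1+x\sigma_u\sigma_v)$. Expanding this
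product and summing over spins gives the high-temperature expansion
\begin{equation}
\lambda(\sC_W)=\lambda(\cycle)\avg{\sigma_W}.
\label{expansion}
\end{equation}

The PS algorithm runs on $\worm=\cycle\cup\defect$. Let $\psi(A)$ count the
ordered pairs $(u,v)\in V^2$ with $A\in\sC_{uv}$, so that $\psi=n$ on
$\cycle$ and $\psi=2$ on $\defect$. The target distribution is
\[
\pi(A)=\frac{\psi(A)\lambda(A)}{Z},\qquad
Z=\sum_{A\in\worm}\psi(A)\lambda(A),
\]
and the chain is exactly the lazy chain of~\cite{CGHT14}.

\begin{algorithm}[PS algorithm]\label{PS}
In state $A$, draw $u$ uniformly from $V$ if $A\in\cycle$, and uniformly from
$\partial A$ otherwise. Draw a uniform neighbour $v$ of $u$, and put
$A'=A\symdif uv$. Go to $A'$ with probability $\frac12\min(1,r)$, and
otherwise stay at $A$, where
\[
r=\frac{\lambda(A')}{\lambda(A)}\times
\begin{cases}
d(u)/d(v), & A,A'\in\defect,\\
1, & \text{otherwise}.
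\end{cases}
\]
\end{algorithm}

Call an unordered pair of states in $\worm$ a \emph{move} if they differ in
exactly one edge $e$. We denote it by $(A,e)$, where $A$ is the state
containing $e$. Multiplying the proposal and acceptance probabilities in
Alg.~\ref{PS} gives, with $e=uv$ and $A'=A\setminus e$,
\begin{equation}
\pi(A)P(A,A')=\pi(A')P(A',A)=\frac{c\,\lambda(A)}{2Z}.
\label{capacity}
\end{equation}
Here $c=1/d(u)+1/d(v)$ if one of the two states is even. Otherwise
$c=\min\{1/d(u),1/(x\,d(v))\}$, where $u$ is the endpoint of $e$ lying in
$\partial A$. So the chain is reversible, and $c\ge1/\Delta$ for every move.

Our main result is the following.

\begin{theorem}\label{main}
For every finite connected graph with $n\ge2$ and all $x,\delta\in(0,1)$, the
PS algorithm satisfies $\rel\le2\Delta mn^2$ and
\[
\mix(\delta)\le
2\left(\log\frac4x-\frac{\log\delta}{m}\right)\Delta\,n^2m^2 .
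\]
\end{theorem}

\noindent This contains Theorem~1 of~\cite{CGHT14}, whose bound
\[
\frac1{2x}\left(\log\frac8x-\frac{\log\delta}{m}\right)
\left(3+\frac1{mx}\right)\Delta\,n^6m^2
\]
is larger by a factor of at least $3n^4/4$.

\begin{proof}
Fix $f:\worm\to\RR$, and for each move put
$g(A,e)=\lambda(A)[f(A)-f(A\setminus e)]^2$. By~\eqref{capacity},
\begin{equation}
\sum_{(A,e)}g(A,e)\le2\Delta Z\,\sE(f).
\label{energy}
\end{equation}
For $D\in\worm$ and $A\subseteq E$, define
\begin{align*}
w_D(A)&=\lambda(A)\lambda(A\symdif D)=x^{|D|+2|A\setminus D|},\\
Q(D)&=\sum_{F\in\cycle}w_D(F)\,[f(F\symdif D)-f(F)]^2 .
\end{align*}
Note that $w_D(A)$ depends on $A$ only through $A\setminus D$.

For any $F\in\cycle$, the variance of $f$ is at most its mean square distance
from the constant $f(F)$. Since $D\mapsto F\symdif D$ permutes $\worm$ and
preserves $\psi$, this reads
\[
Z\Var_\pi(f)\le\sum_{D\in\worm}\psi(D)\lambda(F\symdif D)
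[f(F\symdif D)-f(F)]^2.
\]
Multiplying by $\lambda(F)$ and summing over $F$ gives
\begin{equation}
Z\lambda(\cycle)\Var_\pi(f)\le\sum_{D\in\worm}\psi(D)\,Q(D).
\label{variance}
\end{equation}

Now fix $D$. Every nonempty state has an edge whose deletion leaves a state:
take an edge at an odd vertex, or any edge if there is no odd vertex. Hence
there are states $\emptyset=D_0\subset D_1\subset\dots\subset D_k=D$ with
$|D_i|=i$ and $k\le m$. For $F\in\cycle$ and $1\le i\le k$, the translate
$\{F\symdif D_{i-1},F\symdif D_i\}$ is a move, and $w_D$ equals $w_D(F)$ on
both of its states. No move is listed twice: its edge determines $i$, and its
one state with boundary $\partial D_i$ then determines $F$. By
Cauchy--Schwarz, therefore,
\begin{align}
Q(D)&\le m\sum_{F,i}w_D(F)\,[f(F\symdif D_i)-f(F\symdif D_{i-1})]^2
\notag\\
&\le m\sum_{(A,e)}\lambda(A\symdif D)\,g(A,e).
\label{translate}
\end{align}

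It remains to sum over $D$. As $D$ runs through $\sC_{uv}$, the set
$A\symdif D$ runs through $\sC_{\partial A\symdif\{u\}\symdif\{v\}}$.
So~\eqref{expansion} gives
\begin{align}
\sum_{D\in\worm}\psi(D)\lambda(A\symdif D)
&=\lambda(\cycle)\sum_{u,v\in V}\avg{\sigma_{\partial A}\sigma_u\sigma_v}
\notag\\
&\le n^2\lambda(\cycle).
\label{correlations}
\end{align}
Applying \eqref{variance}, \eqref{translate}, \eqref{correlations}
and~\eqref{energy} in turn yields $\Var_\pi(f)\le2\Delta mn^2\,\sE(f)$, the
bound on $\rel$.

Finally, $n\le m+1\le2^m$, so $Z\le n2^m\le4^m$ and
$\pi_{\min}\ge2(x/4)^m$. Substituting into~\eqref{textbook} gives the bound
on $\mix(\delta)$. The factor $2$ in the bound on $\pi_{\min}$ absorbs the
rounding, because $2\Delta mn^2\log2\ge1$.
\end{proof}

The approximation schemes of~\cite{CGHT14} for the susceptibility and the
two-point function use the mixing bound only to set the length of each run.
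Theorem~\ref{main} can be substituted there directly.

Rapid mixing requires nothing further. With a little more work, however, the
same computation removes the factor $m$ and brings in the susceptibility. Let
$M=\sum_v\sigma_v$ and $\chi_*=\max_u\avg{\sigma_uM}$, so that $\chi_*\le n$.
On a vertex-transitive graph, $\beta\chi_*$ is the susceptibility.

\begin{theorem}\label{sharp}
In the setting of Theorem~\ref{main},
\[
\rel\le8\Delta n\chi_*\le8\Delta n^2 .
\]
\end{theorem}

\begin{proof}
We keep~\eqref{variance} and improve~\eqref{translate}. Say that a vertex $z$
is a \emph{tail} of the move $(A,ab)$ if one of its states lies in $\sC_{za}$
and the other in $\sC_{zb}$. Let $\sT_z$ be the set of moves with tail $z$. A
move within $\defect$ has one tail. A move with an even state has the two
tails $a$ and $b$, but also has $c\ge2/\Delta$ in~\eqref{capacity}. Hence
\begin{equation}
\sum_{z\in V}\sum_{(A,e)\in\sT_z}g(A,e)\le2\Delta Z\,\sE(f).
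\label{tails}
\end{equation}

Fix $u,v\in V$ and $D\in\sC_{uv}$. For a state $S\subseteq D$, put
\begin{align*}
q(S)&=\sum_{F\in\cycle}w_D(F)\,[f(F\symdif S)-f(F)]^2,\\
K_z(S)&=\sum_{(A,e)\in\sT_z:\ e\in S}\lambda(A\symdif D)\,g(A,e).
\end{align*}
Suppose $S$ is a path starting at $z$, or a cycle through $z$, and grow it
edge by edge from $z$. All the translated moves have tail $z$, so the
argument for~\eqref{translate} gives $q(S)\le|S|K_z(S)$. For a cycle we may
average over its $|S|$ vertices, which cancels the length:
\begin{equation}
q(S)\le\sum_{z\in V}K_z(S).
\label{cycles}
\end{equation}

If $C\subseteq D$ is even, then $F\mapsto F\symdif C$ permutes $\cycle$ and
preserves $w_D$. For even $C,C'\subseteq D$, let $y_1,\dots,y_4$ be the values
of $f$ at $F$, $F\symdif C$, $F\symdif C\symdif C'$ and $F\symdif C'$, and let
$y_5=y_1$. Then
\[
(y_1-y_3)^2+(y_2-y_4)^2\le\sum_{j=1}^4(y_j-y_{j+1})^2,
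\]
since the right side exceeds the left by $(y_1-y_2+y_3-y_4)^2$. Summing
against $w_D(F)$ gives $q(C\symdif C')\le q(C)+q(C')$. An even subgraph is an
edge-disjoint union of cycles, so \eqref{cycles} holds for every even
$S\subseteq D$.

Since $D\in\sC_{uv}$, it contains a path $R$ from $u$ to $v$, taken to be
empty if $u=v$. The remainder $C=D\setminus R$ is even. Passing from $F$ to
$F\symdif D$ by way of $F\symdif C$, we get
\[
Q(D)\le2q(R)+2q(C)\le2nK_u(D)+2\sum_{z}K_z(D).
\]
Drop the restriction $e\in D$ on the right, and sum over $u,v\in V$ and
$D\in\sC_{uv}$. As in~\eqref{correlations}, each term $g(A,e)$ of the double
sum in~\eqref{tails} receives the coefficient
\[
2\lambda(\cycle)\left[n\avg{\sigma_{\partial A}\sigma_zM}
+\avg{\sigma_{\partial A}M^2}\right].
\]
Because $z$ is a tail, $\sigma_{\partial A}\sigma_z$ is a single spin, so the
first expectation is at most $\chi_*$. The second is at most
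$\avg{M^2}\le n\chi_*$. The coefficient is thus at most
$4n\chi_*\lambda(\cycle)$, and \eqref{variance} and~\eqref{tails} give the
result.
\end{proof}

We close with two remarks. The first concerns the origin of the ideas. The
proof of Theorem~\ref{main} still compares two states by flipping the edges
on which they differ, as in~\cite{CGHT14,CGHT16}, and the invariance of $w_D$
is the identity behind the encoding of Jerrum and Sinclair~\cite{JS93}.
Translating one fixed path is the usual way to treat random walks on
groups~\cite{DSC93}. Comparing all states with a distinguished subset goes
back to~\cite{Sch02,JSV04}, and the direct form~\eqref{variance} appears in
the proof of~\cite[Cor.~9]{CVY26}. Closest in spirit is the work of Feng, Guo
and Zhang~\cite{FGZ26} on random-cluster dynamics. They bound a covariance
with the edge count using two independent even subgraphs and no congestion
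estimate, and they traverse each cycle from each of its edges. The four-point
inequality used for Theorem~\ref{sharp} is the two-dimensional case of
Enflo's hypercube inequality~\cite{Enf69}; hypercube inequalities are applied
to the difference of two samples in~\cite{LM26,GS26}. What we add is the
organization of the worm estimate by translation at fixed $D$, the exact
sum~\eqref{correlations}, which accounts for the factor $n^2$ gained
over~\cite{CGHT16}, and the resulting bounds.

The second remark concerns sharpness. Let $G$ be a path and $f(A)=|A|$, so
that $\sE(f)\le1/2$. As $x\to1$, the law of $f$ tends to that of the distance
between two independent uniform vertices, whose variance is asymptotic to
$n^2/18$. So no bound valid for all bounded-degree graphs and all
temperatures can improve on the order $n^2$ in Theorem~\ref{sharp}. For
particular graphs the theorem says more. On a cube in $\ZZ^d$, $d\ge3$, with
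free boundary and $\beta\le\beta_c$, the infrared bound and Griffiths'
inequality give $\avg{\sigma_u\sigma_v}=O(|u-v|^{2-d})$~\cite{FSS76,DC17}.
Hence $\chi_*=O(n^{2/d})$ and $\rel=O(n^{1+2/d})$. At the three-dimensional
critical point this is $O(n^{5/3})$, compared with $O(n^7)$ in~\cite{CGHT14}
and $O(n^5)$ in~\cite{CGHT16}.

\begin{thebibliography}{99}

\bibitem{PS01} N. Prokof'ev and B. Svistunov,
Phys. Rev. Lett. \textbf{87}, 160601 (2001).

\bibitem{DGS07} Y. Deng, T. M. Garoni, and A. D. Sokal,
Phys. Rev. Lett. \textbf{99}, 110601 (2007).

\bibitem{CGHT14} A. Collevecchio, T. M. Garoni, T. Hyndman, and D. Tokarev,
\emph{The worm algorithm for the Ising model is rapidly mixing},
arXiv:1409.4484 (2014).

\bibitem{JSV04} M. Jerrum, A. Sinclair, and E. Vigoda,
J. ACM \textbf{51}, 671 (2004).

\bibitem{CGHT16} A. Collevecchio, T. M. Garoni, T. Hyndman, and D. Tokarev,
\emph{The worm process for the Ising model is rapidly mixing},
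J. Stat. Phys. \textbf{164}, 1082 (2016), arXiv:1509.03201.

\bibitem{Sch02} J. Schweinsberg,
Random Struct. Algorithms \textbf{20}, 59 (2002).

\bibitem{GJ18} H. Guo and M. Jerrum,
Ann. Appl. Probab. \textbf{28}, 1292 (2018).

\bibitem{TBP26} Z. Tobias, N. P. Breuckmann, and B. Placke,
\emph{Optimal decoding with the worm}, arXiv:2603.05428 (2026).

\bibitem{LPW09} D. A. Levin, Y. Peres, and E. L. Wilmer,
\emph{Markov Chains and Mixing Times}
(American Mathematical Society, Providence, 2009).

\bibitem{JS93} M. Jerrum and A. Sinclair,
SIAM J. Comput. \textbf{22}, 1087 (1993).

\bibitem{DSC93} P. Diaconis and L. Saloff-Coste,
Ann. Probab. \textbf{21}, 2131 (1993).

\bibitem{CVY26} X. Chen, E. Vigoda, and X. Yang,
\emph{Faster FPRAS for the permanent via restricted Poincar\'e inequalities
and coupled flows}, arXiv:2608.26599 (2026).

\bibitem{FGZ26} W. Feng, H. Guo, and Y. Zhang,
\emph{An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising
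models}, arXiv:2609.26197 (2026).

\bibitem{Enf69} P. Enflo, Ark. Mat. \textbf{8}, 103 (1969).

\bibitem{LM26} C. Liu and B. Meng,
\emph{A simplified proof of the FPRAS for counting perfect matchings},
arXiv:2610.26803 (2026).

\bibitem{GS26} A. Galanis and D. \v{S}tefankovi\v{c},
\emph{Low-temperature sampling via equilibrium disagreements},
arXiv:2611.08416 (2026).

\bibitem{FSS76} J. Fr\"ohlich, B. Simon, and T. Spencer,
Commun. Math. Phys. \textbf{50}, 79 (1976).

\bibitem{DC17} H. Duminil-Copin,
\emph{Lectures on the Ising and Potts models on the hypercubic lattice},
arXiv:1707.00520 (2017).

\end{thebibliography}

\end{document}
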